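# On the Total Number of Inner Iterations in Preconditioned Path-Following for Convex QP

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how many matrix-vector products and preconditioner solves are needed in total to solve a convex quadratic program with $n$ variables from a well-centered feasible point. The preconditioners $G=\hat AF\hat A^T$ come from the class of Lu, Monteiro and O'Neal, with condition number bound $\kappa$. Solving each Newton system by conjugate gradients leads to a total of order $\sqrt{n\kappa}\log\epsilon^{-1}$. We show that the exponent $1/2$ of $\kappa$ can be lowered, by an amount that depends on access to $F$. If products with $F$ are available and $\kappa\le n^2$, then $O(\sqrt n\,\kappa^{1/4}\log\kappa\,\log\epsilon^{-1})$ products and solves suffice. If the preconditioner is available only through solves with $G$ and $\kappa\le n^{4/3}$, then $O(\sqrt n\,\kappa^{3/8}\log^{5/4}\kappa\,\log\epsilon^{-1})$ suffice for the dual problem. These counts exclude forming the preconditioners and dense work on subspaces whose dimension is bounded in terms of $\kappa$ alone. For $\epsilon=1/(16n)$, both bounds are optimal up to logarithmic factors among span methods, a class that contains our algorithm and the usual conjugate gradient-based ones.

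## 1 Introduction

In this paper we study the total work that a path-following algorithm spends in its iterative solver. We consider the convex quadratic programming (CQP) problem

$$\min\left\{\tfrac12x^T\mathbf Qx+c^Tx:\ Ax=b,\ x\ge0\right\},\qquad \mathbf Q=VE^2V^T+Q, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $V\in\mathbb R^{n\times l}$, $E$ is positive diagonal and $Q$ is positive semidefinite.

Lu, Monteiro and O'Neal [12], extending [11], obtain search directions for (1) from the *hybrid augmented normal equation* (HANE), whose matrix has the form $H=\hat A\hat D^2\hat A^T$. They precondition it with $G=\hat AF\hat A^T$, where $F$ is a $(\lambda_L,\lambda_U)$-approximation of $\hat D^2$. The matrix $F$ also converts the residual of the solver into a correction that restores the primal equations. Put $\kappa=\lambda_U/\lambda_L$. Their long-step infeasible algorithm takes $O(n^2\log\epsilon^{-1})$ outer iterations, each with $O(\sqrt\kappa\log(n\kappa))$ iterations of the preconditioned conjugate gradient (PCG) method. For a feasible short-step variant, they note that the two factors become $O(\sqrt n\log\epsilon^{-1})$ and $O(\sqrt\kappa\log\kappa)$. Anstreicher's dual method for linear programming (LP) [1] avoids the factor $\log\kappa$.

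Each of these totals is a number of Newton systems multiplied by the cost of solving one. We ask whether this product is necessary, and whether knowing $F$ in addition to $G$ reduces the work. The answers are summarized below, with logarithmic factors omitted. The upper bounds (Theorem 2.3) assume a well-centered feasible start. The lower bounds (Theorem 3.6) apply to the span methods defined in Subsection 3.3.

| Access to the preconditioner | PCG | This paper | Lower bound | Range |
|---|---|---|---|---|
| solves with $G$, products with $F$ | $\sqrt n\,\kappa^{1/2}$ | $\sqrt n\,\kappa^{1/4}$ | $\sqrt n\,\kappa^{1/4}$ | $\kappa\le n^2$ |
| solves with $G$ only (dual solution) | $\sqrt n\,\kappa^{1/2}$ | $\sqrt n\,\kappa^{3/8}$ | $\sqrt n\,\kappa^{3/8}$ | $\kappa\le n^{4/3}$ |

The idea is as follows. Lowering the barrier parameter by the fraction $\sqrt{\beta/n}$ leaves the dual barrier function $O(\beta)$ above its minimum. Recentering by Newton steps takes about $\sqrt\beta$ linear systems [7], so a large $\beta$ gains nothing. We instead minimize the barrier function itself over a growing subspace, keeping one preconditioner, and average the resulting points.

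Two things can go wrong: a dual slack may become small, or an entry of the correction may become large. In either case, one extra vector in the subspace neutralizes the offending coordinate. A maximal inequality shows that only about $\beta$ coordinates ever offend. When $F$ is available, a step with $\beta$ nearly $\sqrt\kappa$ therefore needs only as many products and solves as one linear system.

Inexact interior-point methods are usually analyzed one linear system at a time; see [3, 5, 8] for work after [12]. For LP, Lee and Sidford [10] reduce the number of systems to about $\sqrt m\log\epsilon^{-1}$, and Vladu [17] learns a preconditioner using about $\sqrt{mn}\log\epsilon^{-1}$ products in all. Our first bound is smaller than the resulting counts when $m\gg n/\sqrt\kappa$ and $m\gg\sqrt\kappa$, respectively. We know of no earlier bound for this class that combines the factor $\sqrt n$ with an exponent of $\kappa$ below $1/2$. A result in a similar spirit, where stored products improve on accelerated rates for matrix games, is given in [9].

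Several of our tools are classical. Orthogonality of gradients under subspace minimization is used in [15, 6]. Special treatment of columns whose weights have changed appears in [18]. The maximal inequality is that of Rademacher and Menshov; see [14]. Our lower bounds combine the chain argument of [16, 2] with repeated constraints, as in [4].

The paper has five sections. Section 2 gives the outer algorithm and the main upper bounds. Section 3 analyzes the inner procedure, applies the result to two preconditioners, and states the lower bounds. Section 4 contains the deferred proofs, and Section 5 some closing remarks.

### 1.1 Terminology and Notation

We write $e$ for the vector of ones, $e_i$ for a unit vector, and $X$, $S$ for the diagonal matrices formed from $x$, $s$. The norm $\|\cdot\|$ is Euclidean, $\|f\|_C=(f^TCf)^{1/2}$, and $\preceq$ is the semidefinite order. Outer iterates carry superscripts and inner iterates carry subscripts. Arithmetic is exact, and all implied constants are absolute.

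For $t>0$, let $\omega(t)=t-1-\log t\ge0$. We often use the bound $\omega(1+t)\le t^2$ for $|t|\le1/2$.

## 2 Outer Iteration Framework

Subsection 2.1 describes the preconditioners and the work that we count. Subsection 2.2 states the algorithm and its complexity.

### 2.1 The Class of Preconditioners

For a positive diagonal matrix $\Theta$, which is $X^{-1}S$ in [12], let

$$D=(Q+\Theta)^{-1/2},\qquad \hat D=\begin{pmatrix}D&0\\0&E^{-1}\end{pmatrix},\qquad \hat A=\begin{pmatrix}A&0\\V^T&I\end{pmatrix},\qquad H=\hat A\hat D^2\hat A^T.$$

After division by $\lambda_U$, a $(\lambda_L,\lambda_U)$-approximation of $\hat D^2$ is a matrix $F$ such that

$$0\preceq F\preceq\hat D^2,\qquad G:=\hat AF\hat A^T\succeq\kappa^{-1}H. \tag{2}$$

We make three assumptions.

**Assumption 1** $A$ has rank $m$.

**Assumption 2** We are given $x^0,s^0>0$, $y^0$ and $\mu_0>0$ with $Ax^0=b$, $A^Ty^0+s^0-\mathbf Qx^0=c$ and $\|X^0s^0/\mu_0-e\|\le1/2$.

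**Assumption 3** A number $\kappa\ge4$ is known, and a preconditioner satisfying (2) is supplied for each $\Theta$ that the algorithm requests.

An *operation* is a product of $\hat A$ or $\hat A^T$ with a vector, or a solve with $G$. In the *explicit setting*, a product with $F$ is also allowed and counts as an operation. In the *implicit setting* it is not allowed.

The implicit setting covers every symmetric $G$ with $\kappa^{-1}H\preceq G\preceq H$. Indeed, such a $G$ satisfies (2) with $F=\hat D^2\hat A^TH^{-1}GH^{-1}\hat A\hat D^2$, because $\hat D\hat A^TH^{-1}\hat A\hat D\preceq I$. Thus the two settings contain the same preconditioners and differ only in the information given.

If $Q\ne0$, we assume that a factorization $Q=WW^T$ with at most $n$ columns in $W$ is given, and we also count products with $W$, $W^T$ and $D^2$ as operations. These are trivial when $Q$ is diagonal. The next lemma is proved in Subsection 4.1.

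**Lemma 2.1** *Replace $(V,E,Q)$ by $([VE\ \ W],I,0)$, which leaves $\mathbf Q$ unchanged. Then Assumption 3 holds for the new data with the same $\kappa$. In either setting, an operation for the new data costs $O(1)$ operations for the original data.*

From now on we take $E=I$ and $Q=0$. Write $\hat x=(x,\xi)$, $\hat b=(b,0)$, $u=(y,z)$ and $s=s(u)=c-A^Ty-Vz$. Problem (1) and its dual become

$$\min\{c^Tx+\tfrac12\|\xi\|^2:\ \hat A\hat x=\hat b,\ x\ge0\},\qquad \max\{b^Ty-\tfrac12\|z\|^2:\ s(u)\ge0\}. \tag{3}$$

Since $\hat A^Tu=(c-s,z)$, the difference of the two objectives at any $(\hat x,u)$ equals

$$x^Ts+\tfrac12\|z-\xi\|^2+u^T(\hat A\hat x-\hat b). \tag{4}$$

### 2.2 An Averaged Path-Following Algorithm

For $\mu>0$ and $x,s>0$, define the dual and primal barrier functions and a proximity measure by

$$\Phi_\mu(u)=\frac{\frac12\|z\|^2-b^Ty}{\mu}-\sum_i\log s_i,\qquad \Psi_\mu(\hat x)=\frac{c^Tx+\frac12\|\xi\|^2}{\mu}-\sum_i\log\frac{x_i}\mu-n,$$

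$$\Gamma_\mu(\hat x,u)=\sum_i\omega\Big(\frac{x_is_i}\mu\Big)+\frac{\|z-\xi\|^2}{2\mu}.$$

By (4),

$$\Gamma_\mu(\hat x,u)=\Phi_\mu(u)+\Psi_\mu(\hat x)-\mu^{-1}u^T(\hat A\hat x-\hat b). \tag{5}$$

Let $q=1$ in the explicit setting and $q=\lceil\sqrt\kappa\log(2\kappa)\rceil$ in the implicit setting. The other parameters are

$$T=q\left\lceil1000\sqrt{\kappa/q}\,\right\rceil,\qquad \beta=\min\left\{n,\frac T{\log_2^2(2T)}\right\},\qquad \delta=\frac1{10}\sqrt{\frac\beta n}. \tag{6}$$

Then $2000\le1000\sqrt{\kappa q}\le T=O(\sqrt{\kappa q})$ and $1\le\beta\le T/100$. The iterates will lie in the neighborhood

$$\mathcal N(\mu)=\{(\hat x,u):\ \hat A\hat x=\hat b,\ \ x,s>0,\ \ Xs\ge\tfrac15\mu e,\ \ \Gamma_\mu(\hat x,u)\le\beta\}.$$

Since $t\le2\omega(t)+2\log2$ and $\beta\le n$, the duality gap (4) is at most $4n\mu$ on $\mathcal N(\mu)$.

**Definition 1** Fix $\mu>0$ and a base point $u_0$. A pair $(\hat x,u)$ is *centered on a subspace* $U\subseteq\mathbb R^{m+l}$ if

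$$u\in u_0+U,\qquad s>0,\qquad \xi=z,\qquad \|Xs/\mu-e\|\le1/T,\qquad \hat A\hat x-\hat b\perp U.$$

A centered pair need not be primal feasible, but it satisfies $\Gamma_\mu(\hat x,u)\le T^{-2}$.

**Averaged Path-Following Algorithm:**

1. **Start:** Given $\epsilon\in(0,1/2]$, set $\xi^0=z^0=-V^Tx^0$ and $k=0$.
2. **While** $\mu_k>\epsilon\mu_0$ **do**
   - (a) Set $\mu=\mu_k/(1+\delta)$ and $u_0=u^k$. Request a preconditioner for $\Theta=(S^k)^2/\mu$.
   - (b) Find an average $(\hat x_{\rm av},u_{\rm av})$ of pairs, each centered on some subspace, and a vector $v$ with $\hat Av=\hat A\hat x_{\rm av}-\hat b$, such that $g=\hat D^{-1}v/\sqrt\mu$ satisfies
   $$\max_{i\le n}|g_i|\le\frac1{50},\qquad \|g\|\le\frac{\sqrt\beta}{50}. \tag{7}$$
   - (c) Set $\hat x^{k+1}=\frac12(\hat x^k-v+\hat x_{\rm av})$, $u^{k+1}=\frac12(u^k+u_{\rm av})$, $\mu_{k+1}=\mu$, and increase $k$ by one.

Assumption 2 gives $(\hat x^0,u^0)\in\mathcal N(\mu_0)$. The following proposition, proved in Subsection 4.2, shows that this property persists.

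**Proposition 2.2** *Let $(\hat x^k,u^k)\in\mathcal N(\mu_k)$ and $\mu=\mu_k/(1+\delta)$. Then:*

1. *$\Phi_\mu$ has compact sublevel sets, and $\Phi_\mu(u^k)-\min\Phi_\mu\le2\beta$;*
2. *any output of step (b) gives $(\hat x^{k+1},u^{k+1})\in\mathcal N(\mu)$.*

We can now state the main result. Its proof is completed in Subsection 3.1.

**Theorem 2.3** *Let Assumptions 1–3 hold, and let step (b) be performed by the Subspace Procedure of Subsection 3.1. The algorithm ends at a feasible pair for (3) with duality gap at most $4n\epsilon\mu_0$.*

1. *In the explicit setting, it takes $O((1+\sqrt n\,\kappa^{-1/4}\log\kappa)\log\epsilon^{-1})$ outer iterations, each with one preconditioner and $O(\sqrt\kappa)$ operations. The total number of operations is*
$$O\big((\sqrt n\,\kappa^{1/4}\log\kappa+\kappa^{1/2})\log\epsilon^{-1}\big).$$
2. *In the implicit setting, only the dual iterates are computed, and the primal ones serve the analysis. The total number of operations is*
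$$O\big((\sqrt n\,\kappa^{3/8}\log^{5/4}\kappa+\kappa^{3/4}\log^{1/2}\kappa)\log\epsilon^{-1}\big).$$

The first term dominates when $\kappa\le n^2$ in statement 1, and when $\kappa\le n^{4/3}$ in statement 2.

## 3 Inner Iteration Complexity

Subsection 3.1 implements step (b). Subsection 3.2 applies the result to the two preconditioners treated in [12], and Subsection 3.3 gives the lower bounds.

### 3.1 Inner Iteration Complexity Analysis

Fix an outer iteration with $(\hat x^k,u^k)\in\mathcal N(\mu_k)$. Dividing $b$, $c$ and all variables by $\sqrt\mu$ leaves $\hat D$ unchanged, so we take $\mu=1$ and drop it from the notation. With $s_0=s(u_0)$, we have $D=S_0^{-1}$ and

$$\nabla\Phi(u)=\hat A\begin{pmatrix}S^{-1}e\\z\end{pmatrix}-\hat b,\qquad \nabla^2\Phi(u)=\hat A\begin{pmatrix}S^{-2}&0\\0&I\end{pmatrix}\hat A^T. \tag{8}$$

The correction $v$ is defined by a right inverse $R$ of $\hat A$, and is monitored through a computable approximation $\tilde R$.

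**Lemma 3.1** *There are matrices $R$ and $\tilde R$ such that $\hat AR=I$, a product with $\tilde R$ or $\tilde R^T$ costs $O(q)$ operations, and for all $f$,*

$$\max\{\|\hat D^{-1}Rf\|,\|\hat D^{-1}\tilde Rf\|\}\le\|f\|_{G^{-1}},\qquad \|\hat D^{-1}(R-\tilde R)f\|\le\kappa^{-2}\|f\|_{G^{-1}}. \tag{9}$$

*In the explicit setting, $R=\tilde R$.*

**Proof:** In the explicit setting, take $R=\tilde R=F\hat A^TG^{-1}$, the correction of [12]. Then (9) follows from $F\hat D^{-2}F\preceq F$.

In the implicit setting, the spectrum of $G^{-1}H$ lies in $[1,\kappa]$. The Chebyshev bound gives a polynomial $\pi_0$ of degree less than $q$ such that $|1-t\pi_0(t)|\le2e^{-2q/\sqrt\kappa}\le\frac12\kappa^{-2}$ on this interval. Let

$$P=(1+\tfrac12\kappa^{-2})^{-1}\pi_0(G^{-1}H)G^{-1}.$$

This matrix is symmetric, and $H^{1/2}PH^{1/2}$ has spectrum in $[1-\kappa^{-2},1]$. Take $R=\hat D^2\hat A^TH^{-1}$ and $\tilde R=\hat D^2\hat A^TP$. Then (9) holds with $\|f\|_{H^{-1}}$ on the right, and $H^{-1}\preceq G^{-1}$. ∎

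**Subspace Procedure:** Set $U_0=\{0\}$, $J=K=\emptyset$ and $\tilde v=0$. For $j=0,1,\dots$, do the following.

1. Compute a pair $(\hat x_j,u_j)$ centered on $U_j$. Let $s_j=s(u_j)$ and $f_j=\hat A\hat x_j-\hat b$.
2. Apply the first of these rules whose condition holds, where $i$ ranges over $1,\dots,n$.
   - (i) If $s_{j,i}<s_{0,i}/2$ for some $i\notin J$, add one such $i$ to $J$ and set $d_j=G^{-1}\hat Ae_i$.
   - (ii) If $|s_{0,i}\tilde v_i|>1/200$ for some $i\notin K$, add one such $i$ to $K$ and set $d_j=\tilde R^Te_i$.
   - (iii) Otherwise set $d_j=G^{-1}f_j$. *Accept* the pair if $\|f_j\|_{G^{-1}}^2\le4\kappa$, and *reject* it if not.
3. Set $U_{j+1}=U_j+\operatorname{span}\{d_j\}$.
4. After every $q$-th acceptance, set $\tilde v=T^{-1}\tilde R\sum f_{j'}$, summing over all pairs accepted so far.
5. After the $T$-th acceptance, stop. Let $(\hat x_{\rm av},u_{\rm av})$ and $f_{\rm av}$ be the averages over the accepted pairs, and let $v=Rf_{\rm av}$.

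The procedure never uses $\hat x^k$. Hence the dual iterates can be computed without forming $v$, as required in the implicit setting.

Let $u_j^*$ minimize $\Phi$ on $u_0+U_j$, and let $\phi_j=\Phi(u_j^*)$. The values $\phi_j$ are nonincreasing, and by Proposition 2.2 they decrease by at most $2\beta$ in total. Since $f_j\perp U_j$, identity (5) shows that $\Gamma(\hat x_j,\cdot)-\Phi$ is constant on $u_0+U_j$. Therefore

$$0\le\Gamma(\hat x_j,u_j^*)\le\Gamma(\hat x_j,u_j)\le T^{-2},\qquad \Phi(u_j)\le\phi_j+T^{-2}. \tag{10}$$

The next lemma shows the purpose of rule (i).

**Lemma 3.2** *At most $20\beta$ pairs are rejected. The accepted residuals are mutually $G^{-1}$-orthogonal, and*

$$\frac1{T^2}\sum_{j\ \rm accepted}\|f_j\|_{G^{-1}}^2\le\frac{\beta}{10^4q}. \tag{11}$$

**Proof:** If $j<j'$ are accepted, then $G^{-1}f_j\in U_{j'}$ and $f_{j'}\perp U_{j'}$. This proves orthogonality.

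Suppose that rule (iii) applies at iteration $j$, and put $\lambda_j=\min\{1,\|f_j\|_{G^{-1}}/(2\sqrt\kappa)\}$. We claim that

$$\phi_j-\phi_{j+1}\ge\lambda_j^2/8-2T^{-2}. \tag{12}$$

We may assume $f_j\ne0$. For $i\in J$ we have $(\hat A^Td_j)_i=f_j^TG^{-1}\hat Ae_i=0$, since $G^{-1}\hat Ae_i\in U_j$. For $i\notin J$ we have $s_{j,i}\ge s_{0,i}/2$. Thus (8) and (2) give

$$\nu^2:=d_j^T\nabla^2\Phi(u_j)d_j\le4d_j^THd_j\le4\kappa\|f_j\|^2_{G^{-1}}.$$

Also $\nabla\Phi(u_j)=f_j+\hat A(S_j^{-1}e-x_j,\,0)$, so

$$\nabla\Phi(u_j)^Td_j\ge\|f_j\|_{G^{-1}}^2-\|e-X_js_j\|\,\nu\ge(\lambda_j-1/T)\,\nu.$$

For $0\le t\le1/2$, the step $-td_j/\nu$ changes each slack by a relative amount of at most $1/2$. The bound on $\omega$ from Subsection 1.1 then gives

$$\Phi(u_j-td_j/\nu)\le\Phi(u_j)-t(\lambda_j-1/T)+t^2.$$

At $t=\lambda_j/2$, the decrease is at least $\lambda_j^2/4-\lambda_j/(2T)\ge\lambda_j^2/8-T^{-2}/2$. Together with (10), this proves (12).

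A rejected pair has $\lambda_j=1$, so it lowers $\phi_j$ by at least $1/10$. This gives the first claim. Summing (12) over the accepted pairs yields $\sum\lambda_j^2\le16\beta+16/T\le17\beta$. Hence $\sum\|f_j\|_{G^{-1}}^2\le68\kappa\beta$, and (11) follows from $T^2\ge10^6\kappa q$. ∎

Since $|J|,|K|\le n$, the procedure terminates. Rule (ii) supplies the entrywise control of the correction.

**Lemma 3.3** *The vector $v$ satisfies (7).*

**Proof:** By Lemma 3.2, $\|f_{\rm av}\|_{G^{-1}}\le\sqrt{\beta/q}/100$. With (9), this proves the second inequality in (7).

By orthogonality and the acceptance test, one update in step 4 changes $\hat D^{-1}\tilde v$ by at most $\sqrt{4\kappa q}/T\le1/500$ in norm. Fix $i\le n$, and consider the first update, if any, after which $|s_{0,i}\tilde v_i|>1/200$. No further pair is accepted until $\tilde R^Te_i$ has entered the subspace. Every residual accepted afterwards has $(\tilde Rf_j)_i=0$, so $\tilde v_i$ never changes again. Thus $|s_{0,i}\tilde v_i|\le1/200+1/500$ at termination.

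At that point $\tilde v=\tilde Rf_{\rm av}$, because $q$ divides $T$. Since $\beta/q\le T/(100q)\le11\sqrt\kappa\le\kappa^4$, relation (9) gives $\|\hat D^{-1}(v-\tilde v)\|\le1/100$. The sum $1/200+1/500+1/100$ is less than $1/50$. ∎

It remains to bound how often rules (i) and (ii) apply. Few coordinates can offend at any one iteration, but we need a bound on the number that offend at *some* iteration. This is proved in Subsection 4.3.

**Lemma 3.4** *If the procedure takes $N$ iterations, then at termination*

$$|J|\le24\beta\log_2^2(2N),\qquad |K|\le\frac{4\beta}q\log_2^2(2T).$$

**Theorem 3.5** *The Subspace Procedure takes $O(T)$ iterations and $O(T)$ operations, not counting the formation of $v$ in the implicit setting. Its other work is $O((n+l)T^3\log\log T)$ arithmetic steps.*

**Proof:** By Lemmas 3.2 and 3.4 and by (6),

$$N\le T+20\beta+|K|+|J|\le6T+24\,T\,\frac{\log_2^2(2N)}{\log_2^2(2T)}.$$

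Thus $r=N/T\ge1$ satisfies $r\le6+24(1+\log_2r)^2$, which gives $N=O(T)$. There are $T/q+|K|\le5T/q$ products with $\tilde R$ or $\tilde R^T$, and these cost $O(T)$ operations. Apart from step 1, the rest of an iteration costs $O(1)$ operations.

For step 1, store $\hat A^Td_j$ and $\hat b^Td_j$ whenever $d_j$ enlarges the subspace. The restriction of $\Phi$ to $u_0+U_j$ can then be minimized with no further operations, at $O((n+l)T^2)$ arithmetic steps per Newton step.

A damped Newton step on a self-concordant function with decrement $\lambda$ lowers the function by at least $\omega(1+\lambda)$ and leaves a decrement of at most $2\lambda^2$ [7, Theorem 2]. Starting at $u_{j-1}$ and using (10), we therefore reach a point $u'$ with restricted decrement at most $T^{-1/2}$ in $O(\phi_{j-1}-\phi_j+\log\log T)$ steps. For $j=0$, take $u'=u_0$.

Let $\Delta u\in U_j$ be the restricted Newton direction at $u'$, and let $\Delta s$ be the corresponding change of $s'=s(u')$. Set

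$$u_j=u'+\Delta u,\qquad x_{j,i}=\frac{1-\Delta s_i/s_i'}{s_i'},\qquad \xi_j=z_j.$$

By (8), $f_j=\nabla\Phi(u')+\nabla^2\Phi(u')\Delta u$, which is orthogonal to $U_j$. Moreover $x_{j,i}s_{j,i}=1-(\Delta s_i/s_i')^2$ and $\sum_i(\Delta s_i/s_i')^2\le1/T$, so the pair is centered. The total number of Newton steps is $O(\beta+N\log\log T)$. ∎

**Proof of Theorem 2.3:** By Proposition 2.2 and Lemma 3.3, every iterate lies in its neighborhood. This gives the bound on the gap. The number of outer iterations is

$$O(\delta^{-1}\log\epsilon^{-1})=O\big((1+\sqrt{n/T}\log T)\log\epsilon^{-1}\big).$$

By Theorem 3.5, they cost $O((T+\sqrt{nT}\log T)\log\epsilon^{-1})$ operations in all. Finally, $T$ is of order $\kappa^{1/2}$ in the explicit setting and of order $\kappa^{3/4}\log^{1/2}\kappa$ in the implicit setting. ∎

### 3.2 Specific Applications

Both examples in [12] belong to the explicit setting.

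Suppose that $Q$ is diagonal, and let $\varphi\ge2$ bound $\|B^{-1}\hat A\|_F$ over all bases $B$ of $\hat A$. The maximum weight basis preconditioner satisfies (2) with a diagonal $F$ and $\kappa=\varphi^2$ [12, 13]. Theorem 2.3 gives

$$O\big((\sqrt{n\varphi}\,\log\varphi+\varphi)\log\epsilon^{-1}\big)$$

operations, compared with $O(\sqrt n\,\varphi\log\varphi\,\log\epsilon^{-1})$ for the feasible short-step method of [12].

The partial update preconditioner with threshold $\rho\ge2$ has $\kappa=\rho^2$. The number of operations is then $O((\sqrt{n\rho}\,\log\rho+\rho)\log\epsilon^{-1})$, compared with $O(\sqrt n\,\rho\log\epsilon^{-1})$ in [1].

In the explicit setting, the subspace work averages $O((n+l)\kappa\log\log\kappa)$ arithmetic steps per operation. If $A$ and $V$ are dense, $l=O(n)$ and $\kappa\log\log\kappa=O(m+l)$, this is at most the order of one product with $\hat A$.

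### 3.3 Lower Bounds

The lower bounds already hold for LP, where $\hat A=A$ and $\hat D=D$.

**Definition 2** A *span method* starts with the $m$-vectors $b,y^0$ and the $n$-vectors $e,c,x^0,s^0$ available. At no cost, it may:

1. form linear combinations of available vectors, with arbitrary coefficients;
2. apply a real function of several variables coordinatewise to available $n$-vectors;
3. form $e_i\in\mathbb R^n$, if a computed product $A^Ty$ or $FA^Ty$ has a nonzero $i$th entry;
4. request a preconditioner for any $\Theta$ whose diagonal is available.

It may apply the operations of its setting to available vectors, and its output must be available.

The algorithm of [12], run with PCG from a feasible point, is a span method. So is ours, since rules (i) and (ii) select only indices permitted by item 3.

**Theorem 3.6** *Let $n\ge512$ and $\kappa\ge20$. For each setting there are an LP with at most $n$ variables, satisfying Assumptions 1 and 2 with $\mu_0=1$, and a preconditioner rule satisfying (2) for every $\Theta$, with the following property. To output a dual feasible $y$ whose objective value is within $1/4$ of the optimum, every span method needs*

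1. *$\Omega(\min\{n,\sqrt n\,\kappa^{1/4}\})$ operations in the explicit setting;*
2. *$\Omega(\min\{n,\sqrt n\,\kappa^{3/8}\})$ operations in the implicit setting.*

The proof is in Subsection 4.4. Theorem 2.3 with $\epsilon=1/(16n)$ produces such a $y$, so the bounds match up to logarithmic factors in the stated ranges. In particular, for span methods and $\kappa\le n^{4/3}$, access to $F$ saves a factor of $\kappa^{1/8}$, up to logarithms.

## 4 Technical Results

This section proves Lemma 2.1, Proposition 2.2, Lemma 3.4 and Theorem 3.6, in that order.

### 4.1 Proof of Lemma 2.1

Replacing $(V,E)$ by $(VE,I)$ only rescales $\hat A$, $\hat D$, $F$ and $G$ diagonally, so assume $E=I$. Mark the matrices of the new data with primes. Thus $\hat D'^2=\operatorname{diag}(\Theta^{-1},I,I)$, and $\hat A'$ has the additional block row $(W^T\ \ 0\ \ I)$.

Define $Z(v_1,v_2)=(v_1,v_2,-W^Tv_1)$. Then

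$$\hat A'Z=\begin{pmatrix}\hat A\\0\end{pmatrix},\qquad Z^T\hat D'^{-2}Z=\hat D^{-2}.$$

The second identity says that $\hat D'^{-1}Z\hat D$ has orthonormal columns. Hence $\Pi:=\hat D'^2-Z\hat D^2Z^T\succeq0$. Put $F'=\Pi+ZFZ^T$. Then $0\preceq F'\preceq\hat D'^2$, and

$$G'=\hat A'\Pi\hat A'^T+\operatorname{diag}(G,0),\qquad H'=\hat A'\Pi\hat A'^T+\operatorname{diag}(H,0).$$

It follows that $G'\succeq\kappa^{-1}H'$.

The matrices $G'$ and $H'$ share their last block row and column. Their last diagonal block is $I+W^T\Theta^{-1}W$, whose inverse is $I-W^TD^2W$. By the Woodbury formula, the Schur complement of this block in $H'$ is $H$, so its Schur complement in $G'$ is $G$. Block elimination therefore solves a system with $G'$ in $O(1)$ operations, without using $F$. The claims about products are immediate. ∎

### 4.2 Proof of Proposition 2.2

We first show that

$$\omega(\sigma\tau)\le\tfrac32\omega(\sigma)+3(\tau-1)^2\qquad\text{for }\sigma>0,\ |\tau-1|\le\tfrac14. \tag{13}$$

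We have the identity $\omega(\sigma\tau)=\omega(\sigma)+\omega(\tau)+(\sigma-1)(\tau-1)$. Applying it with $3-2\tau$ in place of $\tau$, and using $\omega\ge0$, gives

$$2(\sigma-1)(\tau-1)\le\omega(\sigma)+\omega(3-2\tau)\le\omega(\sigma)+4(\tau-1)^2.$$

Substituting this and $\omega(\tau)\le(\tau-1)^2$ into the identity proves (13).

Let $v$ be any vector satisfying (7). For $i\le n$ we have $g_i=s_i^kv_i/\mu$ and $x_i^ks_i^k\ge\mu/5$. Thus $|v_i|/x_i^k\le5|g_i|\le1/10$. Apply (13) with

$$\sigma_i=x_i^ks_i^k/\mu_k,\qquad \tau_i=(1+\delta)(1-v_i/x_i^k).$$

Here $|\tau_i-1|\le\delta+5.5|g_i|\le1/4$, so $3(\tau_i-1)^2\le6\delta^2+200g_i^2$. If $v'$ denotes the last $l$ entries of $v$, then

$$\frac{\|z^k-\xi^k+v'\|^2}{2\mu}\le\frac54(1+\delta)\frac{\|z^k-\xi^k\|^2}{2\mu_k}+\frac{5\|v'\|^2}{2\mu}.$$

Adding these estimates gives

$$\Gamma_\mu(\hat x^k-v,u^k)\le\tfrac32\beta+6n\delta^2+200\|g\|^2\le1.64\beta. \tag{14}$$

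Take $v=0$. Since $\hat x^k$ is feasible, (5) shows that $\Gamma_\mu(\hat x^k,\cdot)$ differs from $\Phi_\mu$ by a constant. This function is nonnegative. Its sublevel sets are compact because $u\mapsto(s,z)$ is injective. Statement 1 follows.

Now let $v$ come from step (b). Then $\hat A\hat x^{k+1}=\hat b$. Since $x_i^k-v_i>0$, the Cauchy–Schwarz inequality applied to the averaged pairs gives

$$x_i^{k+1}s_i^{k+1}\ge\tfrac14x_{{\rm av},i}\,s_{{\rm av},i}\ge\tfrac14(1-1/T)\mu\ge\mu/5.$$

Finally, by (5), the function

$$\Gamma_\mu(\hat x,u)+\mu^{-1}(u-u^k)^T(\hat A\hat x-\hat b)=\Phi_\mu(u)+\Psi_\mu(\hat x)-\mu^{-1}(u^k)^T(\hat A\hat x-\hat b)$$

is jointly convex. It agrees with $\Gamma_\mu$ at $(\hat x^k-v,u^k)$, at every centered pair, and at the new iterate. Convexity and (14) yield

$$\Gamma_\mu(\hat x^{k+1},u^{k+1})\le0.82\beta+\tfrac12T^{-2}\le\beta.$$

This proves statement 2. ∎

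### 4.3 Proof of Lemma 3.4

We need the following form of the Rademacher–Menshov inequality.

**Lemma 4.1** *Let $N\ge1$. Suppose that vectors $a_0=0,a_1,\dots,a_N$ and numbers $\tau_0\le\dots\le\tau_N$ satisfy $\|a_{j'}-a_j\|^2\le\tau_{j'}-\tau_j$ whenever $j\le j'$. Then*

$$\sum_i\max_ja_{j,i}^2\le\log_2^2(2N)\,(\tau_N-\tau_0).$$

**Proof:** Let $L=\lfloor\log_2N\rfloor+1$, and consider the dyadic intervals $[r2^h,(r+1)2^h]\subseteq[0,N]$ with integers $r\ge0$ and $0\le h<L$. Each interval $[0,j]$ splits into at most $L$ of them. By Cauchy–Schwarz, $\max_ja_{j,i}^2$ is at most $L$ times the sum of the squared increments of coordinate $i$ over all dyadic intervals. After summing over $i$, each of the $L$ levels contributes at most $\tau_N-\tau_0$ to that sum. ∎

**Proof of Lemma 3.4:** Apply Lemma 4.1 to the successive values of $\hat D^{-1}\tilde v$. Take for $\tau$ the corresponding partial sums of the left side of (11). The hypothesis holds by (9) and orthogonality. Each $i\in K$ contributes more than $200^{-2}$ to the sum of maxima, so

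$$|K|\le200^2\log_2^2(2T)\,\frac\beta{10^4q}=\frac{4\beta}q\log_2^2(2T).$$

To bound $|J|$, let $s_j^*=s(u_j^*)$. For $j\le j'$, the gradient $\nabla\Phi(u_{j'}^*)$ is orthogonal to $u_j^*-u_{j'}^*\in U_{j'}$. Expanding $\Phi$ about $u_{j'}^*$ therefore gives

$$\phi_j-\phi_{j'}=\sum_i\omega(s^*_{j,i}/s^*_{j',i})+\tfrac12\|z_j^*-z_{j'}^*\|^2. \tag{15}$$

Let $a_{j,i}$ be the projection of $\log(s^*_{j,i}/s_{0,i})$ onto $[-1/2,0]$. Since $\omega(e^t)\ge\frac13\min\{t^2,1\}$, identity (15) implies $\|a_j-a_{j'}\|^2\le3(\phi_j-\phi_{j'})$. Lemma 4.1 now gives

$$\sum_i\max_ja_{j,i}^2\le6\beta\log_2^2(2N).$$

Suppose that $i$ enters $J$ at iteration $j$. By (10), $\omega(x_{j,i}s^*_{j,i})\le T^{-2}$, so $x_{j,i}s^*_{j,i}\le1.1$. Since $x_{j,i}s_{j,i}\ge1-1/T$, we obtain

$$s^*_{j,i}\le1.2\,s_{j,i}<0.6\,s_{0,i}.$$

As $\log0.6<-1/2$, this means $a_{j,i}=-1/2$. Each member of $J$ thus contributes $1/4$ to the sum, and the bound on $|J|$ follows. ∎

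### 4.4 Proof of Theorem 3.6

**The instance.** In the explicit setting, let $p=1$ and $\alpha=\sqrt\kappa/3$. In the implicit setting, let $p=\lfloor\min\{\sqrt{\kappa/20},\,n^{2/3}\}\rfloor$ and $\alpha=\sqrt p$. Put

$$M=\min\{n/8,\ \sqrt{np\alpha/2}\}.$$

Then $\alpha\ge1$ and $M\ge\max\{p,16\}$, and $M$ has the order claimed in the theorem. Let $m\ge M/2$ be the largest multiple of $p$ not exceeding $M$, and let $r=\lceil m/\alpha\rceil$. The matrix $A$ has $m$ rows and the following columns:

- the pair $\pm e_1/m$;
- the pair $\pm(e_j-e_{j+1})$, for each $1\le j<m$;
- one column $-e_j/\alpha$ and $r$ copies of $e_j/(r\alpha)$, for each $j\in\{p,2p,\dots,m\}$.

There are at most $4m+m^2/(p\alpha)\le n$ columns. Also $A$ has rank $m$ and $Ae=0$.

Take $c=s^0=e$, $y^0=0$ and $b=e_1/(2m)$. Let $x^0$ equal $3/2$ on the column $e_1/m$ and $1$ elsewhere. Then Assumption 2 holds with $\mu_0=1$.

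The vector $y=me$ is dual feasible and has value $1/2$. A successful output must therefore have $y_1\ge m/2$. Dual feasibility also forces $|y_j-y_{j+1}|\le1$. Consequently,

$$\text{a successful output with }y_{t+1}=0\text{ must have }t\ge m/2. \tag{16}$$

**The preconditioners.** For $1\le t\le m$, let $C_t$ be the set of columns that vanish in rows $1,\dots,t$. Let $I_t$ be the coordinate projector onto rows $t+1,\dots,m$.

Given $D$, let $t=t(D)\ge1$ be the least index such that the diagonal of $D$ has a constant value $d>0$ on $C_t$. It exists because $C_m$ is empty. Write

$$H=H_1+d^2H_2,$$

where $d^2H_2$ is the contribution of $C_t$. The matrix $H_1$ is supported on rows and columns $1,\dots,t+1$, and

$$y^TH_2y=2\sum_{t<j<m}(y_j-y_{j+1})^2+\frac{1+1/r}{\alpha^2}\sum_{j>t,\ p\mid j}y_j^2. \tag{17}$$

In the explicit setting, let $F$ agree with $D^2$, except on each pair $\pm(e_j-e_{j+1})$ with $j>t$. On such a pair, give $F$ the block

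$$\frac{d^2}2\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Then $0\preceq F\preceq D^2$, and these pairs contribute nothing to $AFA^T$. Since $p=1$, we get $G=H_1+d^2(1+1/r)\alpha^{-2}I_t$. By (17), $H-G\preceq8d^2I_t\preceq8\alpha^2G$. Hence (2) holds, because $1+8\alpha^2\le\kappa$.

In the implicit setting, (17) gives $H_2\preceq10I_t$. For $j>t$, let $j'$ be the first multiple of $p$ with $j'\ge j$. By Cauchy–Schwarz,

$$y_j^2\le2p\Big(\frac{y_{j'}^2}p+\sum_{j\le i<j'}(y_i-y_{i+1})^2\Big).$$

Each term on the right occurs for at most $p$ values of $j$, so $I_t\preceq2p^2H_2$. Therefore $G=H_1+d^2I_t/(2p^2)$ satisfies

$$G\preceq H\preceq20p^2G\preceq\kappa G.$$

By Subsection 2.1, this $G$ has the form (2).

In both settings, $G$ is block diagonal, with one block on rows $1,\dots,t(D)+1$ and scalar blocks after it.

**The progress of a span method.** Say that an $m$-vector has *level* $t$ if it vanishes after row $t$. Say that an $n$-vector has *level* $t$ if it is constant on $C_t$. The initial vectors have level 1.

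Suppose that all available vectors have level $t<m$. Then every requested $D$ has $t(D)\le t$, and the operations act as follows.

- The product $A^Ty$ vanishes on $C_t$.
- The product $Ax$ has level $t+1$, because $Ae=0$ and the columns outside $C_t$ vanish after row $t+1$.
- The vector $G^{-1}y$ has level $t+1$, by the block structure of $G$.
- In the explicit setting, each block of $F$ lies inside or outside $C_t$. On $C_t$, the matrix $F$ multiplies constant vectors by $d^2$. Thus $Fx$ has level $t$, and $FA^Ty$ vanishes on $C_t$.

Items 1 and 2 of Definition 2 preserve the level. Item 3 yields only vectors $e_i$ with $i\notin C_t$, and these also have level $t$.

After $N$ operations, either $N+1\ge m$ or the output has level $N+1$. In both cases, using (16) in the second, we get $N\ge m/2-1\ge M/4-1=\Omega(M)$. ∎

## 5 Concluding Remarks

For the class of preconditioners in [12], following the central path from a well-centered feasible point can be done with fewer products and solves than the bound obtained by solving its Newton systems one at a time. The matrix $F$ matters because it makes a row of the correction map $F\hat A^TG^{-1}$ available in $O(1)$ operations. Without $F$, our procedure pays for a linear solve to obtain such a row. Theorem 3.6 shows that span methods cannot avoid the resulting loss.

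The results have three limitations. First, we have not treated infeasible starting points. Second, the procedure stores $O(T)$ vectors and performs dense work with them, which may outweigh the saving when products with $\hat A$ are cheap. It would be useful to know whether a short recurrence can attain the same counts. Third, the lower bounds concern worst-case members of the class and span methods only. They do not cover methods that probe $A$ with other vectors, such as the random vectors used in [10].

## References

[1] K. M. Anstreicher. Linear programming in $O([n^3/\ln n]L)$ operations. *SIAM J. Optim.* 9, 1999.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[3] A. Chowdhury, G. Dexter, P. London, H. Avron and P. Drineas. Faster randomized interior point methods for tall/wide linear programs. arXiv:2209.08722, 2022.

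[4] A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optim. Methods Softw.* 21, 2006.

[5] G. Dexter, A. Chowdhury, H. Avron and P. Drineas. On the convergence of inexact predictor-corrector methods for linear programming. arXiv:2202.01756, 2022.

[6] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.* 184, 2020.

[7] P. Dvurechensky and Yu. Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022, 2024.

[8] J. Gondzio. Convergence analysis of an inexact feasible interior point method for convex quadratic programming. *SIAM J. Optim.* 23, 2013.

[9] I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *Proc. FOCS*, 2025.

[10] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *Proc. FOCS*, 2014.

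[11] Z. Lu, R. D. C. Monteiro and J. W. O'Neal. An iterative solver-based infeasible primal-dual path-following algorithm for convex quadratic programming. *SIAM J. Optim.* 17, 2006.

[12] Z. Lu, R. D. C. Monteiro and J. W. O'Neal. An iterative solver-based long-step infeasible primal-dual path-following algorithm for convex QP based on a class of preconditioners. *Optim. Methods Softw.* 24, 2009.

[13] R. D. C. Monteiro, J. W. O'Neal and T. Tsuchiya. Uniform boundedness of a preconditioned normal matrix used in interior-point methods. *SIAM J. Optim.* 15, 2004.

[14] F. Móricz. Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* 35, 1976.

[15] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[16] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[17] A. Vladu. Interior point methods with a gradient oracle. *Proc. STOC*, 2023. arXiv:2304.04550.

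[18] W. Wang and D. P. O'Leary. Adaptive use of iterative methods in predictor-corrector interior point methods for linear programming. *Numer. Algorithms* 25, 2000.
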